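# Learning Probably Safe Numeric Action Models: A Tight Optimality Theorem for N-SAM\*

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model can be trusted in a mission-critical application only if the plans it produces work in the real domain. The N-SAM\* algorithm is known to return the strongest numeric action model among algorithms that provide this guarantee with certainty. That theorem does not cover algorithms that may be unsafe with probability $\delta$, as is standard in PAC learning. We extend it to all such algorithms. Suppose that on some domain and distribution one of them learns, from $m$ trajectories, a model that reproduces a $1-\epsilon$ fraction of new demonstrations. We prove that N-SAM\* reproduces a $1-2\epsilon$ fraction after $12\kappa m$ trajectories, where

$$\kappa=1+\sqrt{\frac{d+\ln(h\ell/\epsilon)}{\ln(1/\delta)}}.$$

Here $d$ and $\ell$ bound the numbers of numeric functions and literals per action, and $h$ bounds the mean trajectory length. We also prove that this factor is the best possible, up to a constant, in all five parameters. No algorithm achieves a smaller one, even if it may itself be unsafe with probability $\delta$. The original optimality theorem is the case $\delta=0$ of our basic inequality.

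## 1. Introduction

Domain-independent planners need a description of the preconditions and effects of every action. Such descriptions are hard to write, particularly when actions depend on quantities such as fuel or load, so they are often learned from demonstrations. A planner may exploit any mistake in a learned model. For this reason Stern and Juba (2017) proposed learning *safe* models, whose plans are guaranteed to work in the real domain.

Mordoch, Shperberg, Stern and Juba (2023) introduced N-SAM\*, which learns safe numeric models by taking convex hulls of observed states. Their optimality theorem states that no safe algorithm can allow an action in a state where N-SAM\*, given the same trajectories, forbids it. The proof uses safety *with certainty*: the output must be safe for every real model consistent with the data.

Statistical learning usually asks for less, namely that the output be correct with probability $1-\delta$ over the data. An algorithm with this freedom can use the frequencies in the data to justify states outside the convex hull. Mordoch et al. list the relaxation of safety as future work, and their theorem places no limit on how much data it could save.

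In this work we determine that saving, with three results.

1. We generalize the optimality theorem to every $\delta$ (Theorem 1). Any fixed plan that a probably safe algorithm allows is, with high probability, also allowed by N-SAM\* on a moderately larger sample.
2. We bound the sample complexity of N-SAM\* on every individual domain and distribution by $12\kappa$ times that of any probably safe algorithm, at the cost of a factor of two in the error (Theorem 2). The competing algorithm may be tailored to that domain and distribution.
3. We show that every probably safe algorithm loses a factor $\Omega(\kappa)$ in the same comparison (Theorem 3).

N-SAM\*, which is never unsafe, therefore has the best possible overhead in this much larger class of algorithms, up to a constant. The overhead does not depend on the number of actions, objects or real preconditions, or on numeric precision.

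Finally, we discuss problems that have many alternative plans.

## 2. Preliminaries

We use the lifted PDDL2.1 setting of Mordoch, Shperberg, Stern and Juba (2023). Each lifted action $\alpha$ has a set $L(\alpha)$ of parameter-bound literals (pb-literals), closed under negation, and a set $X(\alpha)$ of parameter-bound numeric functions. Throughout, $d,\ell\ge2$ are integers with $|X(\alpha)|\le d$ and $|L(\alpha)|\le\ell$ for all $\alpha$.

A *step* $z=(s,a)$ consists of a state and a grounded action. It is an *$\alpha$-step* if $a$ grounds $\alpha$. It then determines truth values for $L(\alpha)$ and a vector $v(z)\in\mathbb R^{X(\alpha)}$.

An *action model* is a partial map from steps to next states, and it *permits* the steps on which it is defined. A model is *linear* if its preconditions are conjunctions of pb-literals and linear inequalities, possibly unsatisfiable, and its effects are literal assignments and affine updates. A model $M$ is *safe* with respect to $M'$, written $M\sqsubseteq M'$, if $M'$ permits every step that $M$ permits, with the same next state.

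A *trajectory* records a problem, a plan for it, and the states visited. The plan may be empty and need not be shortest. A trajectory is *valid* in $M$ if $M$ permits all its steps with the recorded outcomes.

We write $\mathrm{KL}$ for relative entropy with natural logarithms, and $\mathrm{kl}(\beta\|\delta)$ for the relative entropy between Bernoulli distributions with means $\beta$ and $\delta$.

### 2.1 Action Model Learning

SAM learns safe Boolean models (Stern and Juba, 2017; Juba et al., 2021), and Aineto and Scala (2024) derive such guarantees from version spaces. N-SAM (Mordoch, Juba and Stern, 2023) and N-SAM\* extend SAM to numeric domains. The results in this line that identify a strongest model concern safety with certainty.

Learning safe preconditions is a form of learning from positive examples with one-sided error (Natarajan, 1991; Kivinen, 1995). Ben-David et al. (2026) review the current state of positive-only learning. These distribution-free results concern worst-case sample complexity, which is infinite for safely learning linear preconditions (Goldberg, 1992). We therefore compare algorithms one distribution at a time.

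Three results from other areas are closest to ours.

- Hayakawa et al. (2021) show that a point of Tukey depth $p$ lies in the hull of $O(d/p)$ samples with probability at least $1/2$. For a single state and one-step demonstrations, this leads to an overhead linear in $d$, whereas ours is $\sqrt d$.
- Dughmi and Pour (2026) compare supervised learners with distribution-specific learners whose guarantees are certifiable, and find an essentially quadratic increase in sample size. Our lower bound follows their pattern of setting an instance-specific test against a random family of instances.
- Blanc and Valiant (2024) use subsampling and correlation rounding to simulate adaptive adversaries by oblivious ones, at polynomial cost. Our upper bound borrows this idea.

### 2.2 The N-SAM\* Algorithm

Let $\hat M(\mathcal T)$ denote the output of N-SAM\* on trajectories $\mathcal T$. We use only the following properties.

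**Fact 1** (Mordoch, Shperberg, Stern and Juba, 2023). *Let $\mathcal T$ be finite and valid in some linear model. Then $\hat M(\mathcal T)$ is linear, $\mathcal T$ is valid in it, and $\hat M(\mathcal T)\sqsubseteq M$ for every linear $M$ in which $\mathcal T$ is valid. It permits an $\alpha$-step $z$ exactly when*

1. *every pb-literal that is true in all $\alpha$-steps of $\mathcal T$ is true in $z$, and*
2. *$v(z)$ lies in the convex hull of the vectors of the $\alpha$-steps of $\mathcal T$.*

In particular, adding trajectories can only enlarge the set of permitted steps.

## 3. Problem Definition

An *instance* consists of a linear real model $M^*$ and a distribution $P$ over trajectories valid in $M^*$. A *learner* receives a fixed number of independent draws from $P$ and returns an action model. It may be randomized and computationally unbounded, and its output need not be linear or lifted.

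**Definition 1** (Probably Safe Learner). A learner is *$\delta$-safe* if, on every instance, its output satisfies $M\sqsubseteq M^*$ with probability at least $1-\delta$.

**Example 1.** Suppose a learner expects the demonstrations to be spread evenly over $n$ particular trajectories. If it sees few repetitions among $O(\sqrt n)$ draws from that list, it has evidence that many of the unseen trajectories have positive probability and are therefore valid. N-SAM\* cannot use such evidence.

**Definition 2** (Completeness). A *request* $R$ is a list of $k$ trajectories valid in $M^*$, with repetitions allowed. Its length $|R|$ is the largest number of steps in one of them. A model *meets* $R$ if it permits all steps of at least one of them. Given a test distribution $\mathcal D$ over requests, let $\mathrm{err}(M)$ be the probability that $M$ does not meet $R\sim\mathcal D$. A learner is *$(\epsilon,\delta)$-complete* on an instance if $\Pr[\mathrm{err}(M)>\epsilon]\le\delta$.

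This definition covers three common measures.

- For $k=1$ and one-step requests, $1-\mathrm{err}$ is the recall of the preconditions.
- For $k=1$ and $\mathcal D=P$, it is the probability of reproducing a new demonstration.
- If $R$ lists the plans of a random problem with at most $k$ plans, it is the probability of solving that problem.

### 3.1 Assumptions

As in the work on N-SAM\*, actions are deterministic, states are fully observed, and arithmetic is exact. Distinct action parameters are bound to distinct objects. All spaces are standard Borel and learners are measurable, so conditional distributions exist.

In statements about completeness we assume $0<\epsilon\le1/8$, $0<\delta\le1/100$, and $\mathbb E_{\mathcal D}|R|\le h$ for some $h\ge1$. We write

$$\lambda=\ln(1/\delta),\qquad \Delta=d+\ln(h\ell/\epsilon),\qquad \kappa=1+\sqrt{k\Delta/\lambda}.$$

## 4. N-SAM\* versus Probably Safe Learners

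### 4.1 Overview

Fix an instance and a $\delta$-safe learner $\mathcal A$ that uses $m$ trajectories. Given $T_1,\dots,T_N$ with $N\ge m$, write

$$M=\mathcal A(T_1,\dots,T_m),\qquad \hat M_N=\hat M(T_1,\dots,T_N).$$

If $\hat M_N$ forbids a step, then some additional precondition excludes that step while keeping all $N$ trajectories valid. We would like to conclude that $M$ rarely permits the step. The difficulty is that this precondition was chosen after seeing the data, while $\delta$-safety applies only to independent draws from a fixed instance.

We resolve this in two stages. First, we choose the precondition so that at most $d$ trajectories determine it. Second, we show that after this choice, $m$ of the trajectories still look like independent draws from an instance that has the new precondition. The error is of order $dm^2/N^2$, which explains the square root in $\kappa$.

### 4.2 Separating Preconditions

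An *obstacle* for an $\alpha$-step $z$ is a pair $(z,c)$, where $c$ is either a pb-literal that is false in $z$ or the symbol *hull*. A literal obstacle is *open* in $\mathcal T$ if $c$ is true in all $\alpha$-steps of $\mathcal T$. A hull obstacle is open if $v(z)$ lies outside the convex hull of their vectors.

Each step has at most $\ell/2+1\le\ell$ obstacles. By Fact 1, $\hat M(\mathcal T)$ forbids the step exactly when one of them is open.

To break ties, we attach to each trajectory an independent label $\xi_i$, uniform on $[1,2]$. Write $U_i=(T_i,\xi_i)$, $U=(U_1,\dots,U_N)$ and $\mu=P\times\mathrm{Unif}[1,2]$. The next proof conditions on the supporting constraints of a convex program, as in Campi and Garatti (2008) and Hayakawa et al. (2021).

**Lemma 1.** *Fix a tuple $j$ of at most $k$ obstacles. There is a permutation-invariant rule that selects a set $B\subseteq\{U_1,\dots,U_N\}$ whenever all obstacles of $j$ are open. There are also a linear model $M_{j,B}$ and a distribution $\nu_{j,B}$, determined by $(j,B)$, with the following properties.*

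*(a) All $T_i$ are valid in $M_{j,B}$, and $M_{j,B}$ forbids every step in $j$.*

*(b) Let $U\sim\mu^N$. Given that the obstacles are open and given $B$, the law of $U$ almost surely has density at most $e^{kd}$ with respect to $\nu_{j,B}^N$.*

*Proof.* For each hull obstacle in $j$, with $\alpha$-step $z$, consider the program

$$\min\|w\|_2^2\quad\text{subject to}\quad\langle w,\,v(z')-v(z)\rangle\ge\xi_i\quad\text{for all } i \text{ and all }\alpha\text{-steps }z'\text{ of }T_i.$$

By strict separation and scaling, it is feasible exactly when the obstacle is open. Its optimum is then unique. Call $U_i$ *tight* if one of its constraints holds with equality at the optimum of one of these programs. Let $B$ be the set of tight $U_i$. Deleting slack constraints does not change the optimum of a convex program, so $(j,B)$ determines all the optima.

Obtain $M_{j,B}$ from $M^*$ by adding one precondition per obstacle to the corresponding action. For a literal obstacle add $c$, and for a hull obstacle add $\langle w,v-v(z)\rangle\ge1$. This proves (a).

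Suppose that $d+1$ trajectories with distinct indices are tight in one program. Their labels then lie in the range of a matrix with $d+1$ rows and at most $d$ columns. Given the trajectories, there are finitely many such matrices, so this event has probability zero. Hence $b=|B|\le kd$ almost surely.

Let $C(B)$ be the set of labeled trajectories that satisfy the added literals and whose constraints are all slack at the optima determined by $B$. For an index set $I$, write $U_I=\{U_i:i\in I\}$. The obstacles are open with tight index set $I$ if and only if both of the following hold:

- the obstacles are open in $U_I$ alone, and every member of $U_I$ is tight there;
- $U_i\in C(U_I)$ for every $i\notin I$.

The $U_i$ are almost surely distinct. Consequently, given $B$, the sequence $U$ is generated by placing the members of $B$ in uniformly random distinct positions and filling the other positions independently from $\mu(\cdot\mid C(B))$.

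Let $\nu_{j,B}$ give mass $1/N$ to each member of $B$ and distribute the remaining mass, if any, according to $\mu(\cdot\mid C(B))$. Since $B\cap C(B)=\emptyset$, the law just described is $\nu_{j,B}^N$ conditioned on each member of $B$ occurring exactly once. That event has probability

$$\frac{N!}{(N-b)!}\,N^{-b}\Big(1-\frac bN\Big)^{N-b}=\frac{a_N}{a_{N-b}},\qquad\text{where } a_n=\frac{n!}{n^n},\ a_0=1.$$

As $a_n/a_{n-1}=(1-1/n)^{n-1}\ge1/e$, this probability is at least $e^{-b}\ge e^{-kd}$. This proves (b). ∎

### 4.3 Restoring Independence

The next lemma is a variant of correlation rounding (Raghavendra and Tan, 2012; Berta et al., 2023; Blanc and Valiant, 2024). We include a proof of the form we need.

**Lemma 2.** *Let $U_1,\dots,U_N$ be exchangeable given $W$. Suppose that for some distributions $\nu_W$,*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U\mid W)\,\|\,\nu_W^N\big)\le K_0<\infty.$$

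*For every $m\le N$ there is $t\le N-m$ such that, with $Z=(W,U_1,\dots,U_t)$ and $Q_Z=\mathrm{law}(U_{t+1}\mid Z)$,*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_{t+1},\dots,U_{t+m}\mid Z)\,\|\,Q_Z^m\big)\le\frac{2K_0\,m(m-1)}{(N-m+1)^2}.$$

*Proof.* For $0\le i<N$ let

$$g_i=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_{i+1}\mid W,U_1,\dots,U_i)\,\|\,\nu_W\big).$$

The chain rule gives $\sum_i g_i\le K_0$. By exchangeability and convexity of relative entropy, $g_i$ is nondecreasing. Therefore $0\le g_i\le K_0/(N-i)$.

If a law $\Lambda$ on $m$-tuples has all marginals equal to $Q$, then $\mathrm{KL}(\Lambda\|\nu^m)=\mathrm{KL}(\Lambda\|Q^m)+m\,\mathrm{KL}(Q\|\nu)$. The quantity to be bounded thus equals

$$c_t=\sum_{j=0}^{m-1}(g_{t+j}-g_t).$$

Put $r=\lfloor(N-m+2)/2\rfloor$, so that $1\le r\le N-m+1$. Telescoping gives

$$\frac1r\sum_{t=0}^{r-1}c_t=\frac1r\sum_{j=0}^{m-1}\sum_{i=0}^{j-1}(g_{r+i}-g_i)\le\frac{m(m-1)}{2r}\,g_{r+m-2}\le\frac{m(m-1)K_0}{2r(N-m+2-r)}.$$

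Both $r$ and $N-m+2-r$ are at least $(N-m+1)/2$, so some $c_t$ satisfies the bound. ∎

We now combine the two lemmas. The statement allows the obstacles to depend on the sample, and it allows the sample to be conditioned on an event.

**Lemma 3.** *Let $(J,T_1,\dots,T_N)$ have a law that is invariant under permutations of the $T_i$, where $J$ is a tuple of at most $k$ obstacles, all open in $T_1,\dots,T_N$. Suppose that for some distribution $\rho$,*

$$\mathrm{KL}\big(\mathrm{law}(J,T_1,\dots,T_N)\,\|\,\rho\times P^N\big)\le K<\infty.$$

*Let $\beta$ be the probability that $M=\mathcal A(T_1,\dots,T_m)$ permits some step in $J$. Then either $\beta\le\delta$ or*

$$\mathrm{kl}(\beta\|\delta)\le\frac{2(kd+K)\,m(m-1)}{(N-m+1)^2}.$$

*Proof.* Attach independent labels. Let $\Gamma$ be the law of $(J,U)$ and let $\Gamma_0=\rho\times\mu^N$. Then $\mathrm{KL}(\Gamma\|\Gamma_0)\le K$. Set $W=(J,B)$, where $B$ is given by Lemma 1 and takes a dummy value if some obstacle is not open. Under $\Gamma$, the sequence $U$ is exchangeable given $W$.

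The chain rule yields $\mathbb E_\Gamma\,\mathrm{KL}(\Gamma(\cdot\mid W)\|\Gamma_0(\cdot\mid W))\le K$. Lemma 1(b) bounds the density of $\Gamma_0(\cdot\mid W)$ with respect to $\nu_W^N$. Hence

$$\mathbb E_\Gamma\,\mathrm{KL}\big(\Gamma(\cdot\mid W)\,\|\,\nu_W^N\big)\le K+kd.$$

Apply Lemma 2 to obtain $t$, $Z$ and $Q_Z$. Consider two experiments, in each of which we draw $Z$, run $\mathcal A$, and check whether its output permits a step in $J$.

In the first, the input is $T_{t+1},\dots,T_{t+m}$. By exchangeability, the check succeeds with probability $\beta$.

In the second, the input consists of $m$ independent draws from $Q_Z$, with labels removed. By Lemma 1(a), $T_{t+1}$ is almost surely valid in $M_W$. So for almost every $Z$, the model $M_W$ and this input distribution form an instance. Since $M_W$ forbids all steps in $J$ and $\mathcal A$ is $\delta$-safe, the check succeeds with probability $\beta'\le\delta$.

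By data processing, $\mathrm{kl}(\beta\|\beta')$ is at most the bound of Lemma 2. If $\beta>\delta$, then $\mathrm{kl}(\beta\|\delta)\le\mathrm{kl}(\beta\|\beta')$. ∎

### 4.4 Optimality

**Theorem 1** (Optimality). *Let $0\le\delta<1$, and let $\mathcal A$ be a $\delta$-safe learner that uses $m$ trajectories. Fix any instance, any $N\ge m$, and any request $R$ of length at most $h$. For independent $T_1,\dots,T_N\sim P$, let $\beta$ be the probability that $M$ meets $R$ and $\hat M_N$ does not. Then either $\beta\le\delta$ or*

$$\mathrm{kl}(\beta\|\delta)\le\frac{2k\,(d+\ln(2h\ell))\,m(m-1)}{(N-m+1)^2}.$$

*In particular,*

$$\beta\le\delta+\frac{m\sqrt{k(d+\ln(2h\ell))}}{N-m+1}.$$

*Proof.* If $\hat M_N$ meets $R$, let $J$ be empty. Otherwise let $J$ contain the first open obstacle of each trajectory of $R$, in a fixed order. Then $J$ is a symmetric function of the sample with at most $(h\ell)^k+1\le(2h\ell)^k$ possible values. Taking $\rho$ uniform on these values gives $K\le k\ln(2h\ell)$.

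Whenever $M$ meets $R$ and $\hat M_N$ does not, $M$ permits a step in $J$. The first claim follows from Lemma 3, since $\mathrm{kl}(\cdot\|\delta)$ increases on $[\delta,1]$. The second follows from Pinsker's inequality. ∎

Theorem 1 contains the original optimality theorem. Let $M_0$ be safe for every linear model consistent with a list $\mathcal T$. The learner that returns $M_0$ on $\mathcal T$ and runs N-SAM\* on other inputs is $0$-safe. Take $P$ uniform on $\mathcal T$, $N=m=|\mathcal T|$ and $k=h=1$. Since $\mathrm{kl}(\beta\|0)=\infty$ for $\beta>0$, we get $\beta=0$. The input $\mathcal T$ has positive probability, so $\hat M(\mathcal T)$ permits every step that $M_0$ permits.

### 4.5 Sample Complexity

**Theorem 2.** *Fix any instance and test distribution. If some $\delta$-safe learner is $(\epsilon,\delta)$-complete on them with $m$ trajectories, then N-SAM\* is $(2\epsilon,\delta)$-complete on them with any number of trajectories that is at least $12\kappa m$.*

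*Proof.* Let $N=\lfloor6\kappa m\rfloor$, let $E$ be the event $\mathrm{err}(\hat M_N)>2\epsilon$, and let $p=\Pr[E]$. It suffices to prove $p<2\delta$. Indeed, N-SAM\* fails on two independent batches together only if it fails on each, and $4\delta^2\le\delta$.

Suppose $p\ge2\delta$. Draw $T=(T_1,\dots,T_N)$ conditioned on $E$. Then draw $R\sim\mathcal D$ conditioned on not being met by $\hat M_N$. Let $J$ contain the first open obstacle of each trajectory of $R$. The resulting law is invariant under permutations of the $T_i$.

As a reference, draw $T\sim P^N$ and $R\sim\mathcal D$ independently, and choose a uniformly random obstacle from each nonempty trajectory of $R$. The density of our law of $(T,R,J)$ with respect to the reference is at most $(\ell|R|)^k/(2\epsilon p)$. Moreover, $\mathbb E[\,|R|\mid T]\le h/(2\epsilon)$. By Jensen's inequality, and after discarding $R$, Lemma 3 applies with

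$$K=\ln\frac1p+\ln\frac1{2\epsilon}+k\ln\frac{h\ell}{2\epsilon},\qquad\text{so that}\qquad kd+K\le\lambda+2k\Delta.$$

Given $E$, the competing model $M$ has error at most $\epsilon$ with probability at least $1-\delta/p\ge1/2$. Such a model meets $R$ with conditional probability at least $1/2$, because $R$ is drawn from a set of mass greater than $2\epsilon$. Hence $\beta\ge1/4$ in Lemma 3. The binary entropy of $1/4$ is below $0.57$ and $\lambda\ge4.6$, so

$$\mathrm{kl}(\beta\|\delta)\ge\mathrm{kl}(1/4\,\|\,\delta)\ge\lambda/4-0.57>\lambda/8.$$

On the other hand, with $x=\sqrt{k\Delta/\lambda}$ we have $N-m+1>(5+6x)m$. Lemma 3 therefore gives

$$\mathrm{kl}(\beta\|\delta)\le\frac{2\lambda(1+2x^2)}{25+36x^2}\le\frac\lambda9,$$

a contradiction. ∎

## 5. Limitations of Every Probably Safe Learner

We now show that for $k=1$ no algorithm improves on Theorem 2 by more than a constant factor. If $\Delta<256\lambda$, then $\kappa<17$ and the overhead is already constant. The next theorem covers all other parameter values.

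**Theorem 3.** *Let $k=1$ and $\Delta\ge256\lambda$. There are a domain vocabulary respecting the bounds $d$ and $\ell$, and an integer $m$, with the following property. For every $\delta$-safe learner $\mathcal A$ that uses $N\le\kappa m/5000$ trajectories, there is an instance with mean trajectory length at most $h$ on which, for $\mathcal D=P$,*

1. *some $\delta$-safe learner is $(\epsilon,\delta)$-complete with $m$ trajectories, and*
2. *$\mathcal A$ is not $(2\epsilon,\delta)$-complete, even if it is credited for permitting any valid plan of the test problem.*

We use the parameters

$$q=\max\Big\{d,\ \Big\lfloor\tfrac15\ln\tfrac h\epsilon\Big\rfloor,\ \Big\lfloor\tfrac15\ln\ell\Big\rfloor\Big\},\qquad n=32q,\qquad r=8\sqrt{q\lambda},\qquad m=\lceil8r/\epsilon\rceil.$$

We have $\Delta\le11q+10\le16q$. Hence $q\ge16\lambda>73$ and $32\lambda\le r\le2q$. Also $\kappa\le\frac{17}4\sqrt{q/\lambda}$ and $m\le65\sqrt{q\lambda}/\epsilon$, which gives

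$$N\le\kappa m/5000\le q/(16\epsilon).\tag{1}$$

### 5.1 Learning from Repetitions

We first make Example 1 precise, using a coincidence test in the style of Paninski (2008).

**Lemma 4.** *Consider an instance with $n$ distinct, equally likely witness trajectories of total probability at least $\epsilon$, and a finite set of target trajectories. Suppose that*

- *every target is valid in $\hat M(\mathcal T)$ for every set $\mathcal T$ of $q+1$ witnesses, and*
- *the trajectories that have a nonempty plan and are not targets have total probability at most $\epsilon$.*

*Then some $\delta$-safe learner is $(\epsilon,\delta)$-complete on this instance, for $\mathcal D=P$, with $m$ trajectories.*

*Proof.* The learner has the lists of witnesses and targets built in. It acts as follows.

1. Draw $Y\sim\mathrm{Poisson}(r)$. Reject if the input has fewer than $Y$ occurrences of witnesses.
2. Let $Z$ be $Y$ minus the number of distinct witnesses among the first $Y$ occurrences. Accept if $2^Z\le\delta^{-3}$, and reject otherwise.
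3. On acceptance, add the targets to the input, provided the union is valid in some linear model. In all cases, run N-SAM\*.

*Safety.* Consider an arbitrary instance. If more than $q$ witnesses have positive probability, they are valid in its real model. By Fact 1 the targets are valid too, so the output is always safe.

Otherwise it suffices to bound the probability of acceptance. If no witness has positive probability, acceptance requires $Y=0$, which has probability $e^{-r}\le\delta$. In the remaining case, extend the input to an infinite sequence, which can only make acceptance more likely. The witness counts among the first $Y$ occurrences are then independent Poisson variables. Their means $p_1,\dots,p_q\ge0$ sum to $r$. A direct calculation gives

$$\mathbb E\,2^{-Z}=\exp\sum_{i=1}^q\varphi(p_i),\qquad\varphi(u)=\ln\big(1-(1-e^{-u/2})^2\big).$$

The function $\varphi$ is concave, since $\varphi'(u)=1/(2-e^{-u/2})-1$ decreases. It satisfies $\varphi(u)\le-u^2/16$ on $[0,2]$. Thus

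$$\mathbb E\,2^{-Z}\le e^{q\varphi(r/q)}\le e^{-r^2/(16q)}=\delta^4.$$

By Markov's inequality, the learner accepts with probability at most $\delta$.

*Completeness.* On the given instance, again with an infinite input,

$$\mathbb E\,2^Z=\cosh(r/n)^n\le e^{r^2/(2n)}=1/\delta.$$

So the second step rejects with probability at most $\delta^2$. The actual input contains at least $8r$ witness occurrences in expectation. By Chernoff bounds, it contains fewer than $3r$ with probability at most $e^{-r}$, and $\Pr[Y>3r]\le e^{-r}$. The learner therefore accepts with probability at least $1-\delta^2-2e^{-r}\ge1-\delta$. Its error is then at most $\epsilon$. ∎

### 5.2 Hard Instances

*Proof of Theorem 3.* We construct random instances to which Lemma 4 applies. We assume that $\mathcal A$ is $(2\epsilon,\delta)$-complete on all of them, in the weaker sense of item 2, and show that it is not $\delta$-safe.

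In every construction, the witnesses and targets together have probability $4\epsilon$. The remaining probability goes to one fixed trajectory with an empty plan. We sample by first drawing the indices of the $N$ trajectories, independently of the random instance. Let $F$ be the event that at most $q/2$ draws are witnesses or targets. By (1) and Markov's inequality, $\Pr[F]\ge1/2$.

**Case 1: $q=d$.** The state is a vector $x=(x',x'')\in\mathbb R^{q-2}\times\mathbb R^2$. There is one action, with no precondition and with effect $x:=-x$.

Let $a_i=(1,i,\dots,i^{q-3})$ for $i\in[n]$. Any $q-2$ of these vectors are linearly independent. Let the matrix $G\in\mathbb R^{2\times(q-2)}$ and the vectors $g_i\in\mathbb R^2$ have independent standard Gaussian entries. For constants $\theta,\gamma>0$ chosen below, define

$$u_i=(a_i,\ Ga_i+\theta g_i)\quad(i\in[n]),\qquad t_j=\big(0,\ (\gamma j,\gamma j^2)\big)\quad(j\in[50q]).$$

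Witness $i$ starts at $u_i$, applies the action twice, and has a trivial goal. Target $j$ starts at $t_j$ and applies the action once to reach the goal $x=-t_j$. The witnesses share probability $\epsilon$ equally, and the targets share $3\epsilon$ equally. The mean length is $5\epsilon\le h$.

For $|I|\le q/2$, the tuple $(Ga_i)_{i\in I}$ is a nondegenerate Gaussian. We can therefore fix $\theta>0$ so small that, for all such $I$, the law of $(u_i)_{i\in I}$ is within total variation distance $0.01$ of its law at $\theta=0$.

Since $\theta>0$, any $q$ of the $u_i$ are almost surely linearly independent. The hull of those vectors and their negatives is then a neighborhood of the origin. Fix $\gamma$ so small that, with probability at least $0.99$, all these hulls contain all $t_j$. Lemma 4 applies whenever they do.

Every plan for target $j$ begins with the step at $t_j$. A model with error at most $2\epsilon$ thus permits at least a third of these steps. Let $j^*\in[50q]$ be independent and uniform. The probability that $F$ occurs and the output permits the step at $t_{j^*}$ is at least

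$$(0.5-0.01-\delta)/3\ge0.16.$$

Now modify the instance by setting $\theta=0$ and replacing target $j^*$ with the trajectory whose plan is empty. The first change alters the probability above by at most $0.01$. The second does too, because on $F$ target $j^*$ is drawn with probability at most $(q/2)/(50q)$. So the output still permits the step at $t_{j^*}$ with probability at least $0.14$.

Write $y=(x''-Gx')/\gamma$, and add to the real model the linear precondition

$$y_2-2j^*y_1+(j^*)^2\ge1.$$

The left side equals $(j^*)^2$ at $\pm u_i$ and $(j-j^*)^2$ at $t_j$. All trajectories of the modified distribution remain valid, while the step at $t_{j^*}$ is forbidden. For some $G$ and $j^*$, the learner is therefore unsafe with probability at least $0.14>\delta$.

**Case 2: $e^{5q}\le h/\epsilon$ or $e^{5q}\le\ell$.** One of these holds whenever $q\ne d$. Let $S=500n\binom nq$. Since $\binom nq\le(32e)^q$ and $q>73$, we have $4S\le e^{5q}$. Let $A_1,\dots,A_S$ be independent uniform $q$-subsets of $[n]$.

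There is one lifted action, $\mathit{mark}(o)$, with no precondition and with effect $\mathit{marked}(o)$. All objects are initially unmarked. We define the witnesses and candidate preconditions $c_1,\dots,c_S$ in one of two ways.

- *If $e^{5q}\le h/\epsilon$:* there are objects $o_1,\dots,o_S$, and $o_j$ has static function values $(x,y)=(j,j^2)$. Witness $i$ marks the objects $o_j$ with $i\notin A_j$, and its goal is that they be marked. An unused object named $i$ keeps the witnesses distinct. The condition $c_j$ is $y-2jx+j^2\ge1$.
- *Otherwise:* there are static unary fluents $f_1,\dots,f_S$. Witness $i$ has two objects, $o_0$ and $o_i$. It marks both, as its goal requires. Every $f_j$ holds for $o_0$, and $f_j$ holds for $o_i$ exactly when $i\in A_j$. The condition $c_j$ is $f_j(o)$.

The witnesses share probability $4\epsilon$ equally and also serve as the targets. The first version has mean length at most $4\epsilon S\le h$. The second has mean length $8\epsilon\le h$ and uses $2S+2\le\ell$ pb-literals.

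In both versions, witness $i$ depends on the random sets only through $\{j:i\in A_j\}$. If $i\in A_j$, all its steps satisfy $c_j$. If $i\notin A_j$, every plan for its problem contains a step that violates $c_j$.

Any $q+1$ witnesses include, for each $j$, one whose index is outside $A_j$. On these witnesses N-SAM\* sees all points $(j,j^2)$ in the first version, and retains no literal over the $f_j$ in the second. So Lemma 4 always applies.

Fix a sequence of drawn indices for which $F$ holds, and let $I$ be the set of witness indices in it. Call $j$ *unrefuted* if $I\subseteq A_j$. This has probability $p_I\ge1/\binom nq$. For $i\notin I$, the number of unrefuted $j$ with $i\notin A_j$ is binomial, with mean

$$Sp_I\,\frac{n-q}{n-|I|}\ge\frac{31}{32}Sp_I.$$

By Chebyshev's inequality, it is below $Sp_I/3$ with probability at most $5/(Sp_I)\le1/(100n)$. Thus, with probability at least $0.99$, it is at least $Sp_I/3$ for all $i\notin I$.

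Say that a model *waives* $j$ if it permits a step violating $c_j$. Let $V$ be the number of unrefuted $j$ that the output of $\mathcal A$ waives. A model with error at most $2\epsilon$ solves at least half the witness problems. On $F$ it therefore solves one with index $i\notin I$, and so it waives every $j$ with $i\notin A_j$. Averaging over the drawn indices gives

$$\mathbb E\Big[\mathbf 1_F\,\frac V{Sp_I}\Big]\ge\frac{0.5-0.01-\delta}3\ge0.16,\tag{2}$$

where the integrand is zero outside $F$.

Now choose $j^*\in[S]$ uniformly, replace $A_{j^*}$ by $[n]$, and add $c_{j^*}$ to the real preconditions. All resulting witnesses are valid in this model. Given drawn indices satisfying $F$ and given $j^*=j$, the learner's input has exactly its original law conditioned on $j$ being unrefuted. Therefore the probability that $F$ occurs and the output waives $j^*$ equals the left side of (2). Waiving $j^*$ is unsafe, so on some instance $\mathcal A$ is unsafe with probability at least $0.16>\delta$. ∎

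## 6. Discussion: Problems with Many Plans

When a test problem has $k$ alternative plans, Theorem 2 pays a factor $\sqrt k$. There is also a bound independent of $k$. It follows from the classical comparison of sampling with and without replacement (Diaconis and Freedman, 1980).

**Proposition 1.** *Let $M$ be the output of a $\delta$-safe learner on the first $m$ of $N\ge2m$ independent trajectories. Then $\Pr[M\not\sqsubseteq\hat M_N]\le\delta e^{m^2/N}$. If that learner is $(\epsilon,\delta)$-complete, then so is N-SAM\* with $O(m+m^2/\lambda)$ trajectories, however many plans the requests contain.*

*Proof.* Condition on $T_1,\dots,T_N$. The model $\hat M_N$ and the empirical distribution form an instance. In $m$ draws from it, the indices are distinct with probability $\prod_{i<m}(1-i/N)\ge e^{-m^2/N}$. On $m$ uniformly chosen distinct indices, the output is therefore unsafe for $\hat M_N$ with probability at most $\delta e^{m^2/N}$. Averaging over the sample and using symmetry proves the first claim.

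For $N\ge\max\{2m,2m^2/\lambda\}$, it follows that $\mathrm{err}(\hat M_N)>\epsilon$ with probability at most $\delta+\sqrt\delta\le2\sqrt\delta$. Four independent batches reduce this to $16\delta^2\le\delta$. ∎

The term $m^2/\lambda$ is necessary, since $\kappa m=\Theta(m^2/\lambda)$ in Theorem 3 when $\epsilon=1/8$. The next result shows that $\sqrt k$ in Theorem 2 cannot be replaced by a smaller power of $k$.

**Proposition 2.** *Fix $\delta$ and an integer $t\ge2$. For every large $k$ there is an instance with one function and no fluents, whose problems have at most $k$ plans, each of length at most $t+1$, with the following property. For solving these problems, a $\delta$-safe learner is $(1/10,\delta)$-complete with $O(\sqrt k)$ trajectories, while N-SAM\* needs $\Omega(k^{1-1/t})$ to be $(1/5,\delta)$-complete.*

*Proof.* Take $k-1$ internally disjoint directed paths from $0$ to $1$, each with $t$ edges and with inner vertices greater than $1$. They have $n=(k-1)t$ edges in total. Add a *shortcut* edge to $1$ from each of $-1,\dots,-n$. Each edge $(u,u')$ is an action with precondition $x=u$ and effect $x:=u'$. A further action, *reset*, has precondition $x\le-1$ and effect $x:=0$.

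Each demonstration has one step, and its goal is its final state. It is a uniform path edge with probability $1/10$, a reset from $-1$ or from $-n$ with probability $1/10$ each, and otherwise a uniform shortcut. Test problems have the same distribution.

For fixed $t$ and $\delta$, a test with $O(\sqrt n)$ samples distinguishes the uniform distribution on $n$ items from every distribution at total variation distance more than $\delta/(2t)$, with error probability at most $\delta/2$ (Diakonikolas et al., 2018). The learner applies this test to the path-edge demonstrations, rejecting if it has too few. On acceptance it adds to its input the $t$ demonstrations of a uniformly random path, if they are consistent with the input. It then runs N-SAM\*.

Consider any instance. If the path-edge demonstrations are far from uniform, the learner accepts with probability at most $\delta/2$. Otherwise at most $\delta n/(2t)$ of them have probability zero, and the random path contains one of those with probability at most $\delta/2$. So the learner is $\delta$-safe. On our instance, with $O(\sqrt n)$ trajectories, it accepts and sees both resets with probability at least $1-\delta$. It then solves all reset and shortcut problems.

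With $N\le n^{1-1/t}/2$ trajectories, N-SAM\* sees a whole path with probability at most $(k-1)(N/(10n))^t<1/2$. If it sees none, it solves only the shortcut problems it has observed, and its error is at least $7/20$. ∎

## 7. Conclusion and Future Work

We extended the optimality of N-SAM\* from algorithms that are always safe to algorithms that are safe with high probability. For reproducing demonstrations, and allowing a factor of two in the error, its overhead against the best such algorithm for each instance is

$$\Theta\left(1+\sqrt{\frac{d+\ln(h\ell/\epsilon)}{\ln(1/\delta)}}\right),$$

and no probably safe algorithm has a smaller order of overhead.

Our results concern data requirements and leave the running time of N-SAM\* unchanged. The faster learners in our constructions use a prediction of the demonstration distribution, although they remain $\delta$-safe when that prediction is wrong. Whether useful predictions are available on planning benchmarks is an empirical question. The exact joint dependence on $k$ and the other parameters also remains open for $k>1$.
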